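# Selecting Random Features and Noisy Training: An Equivalence with a Sharp Exchange Rate at Superpolynomial Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse regularization of a random features (RF) model chooses hidden neurons instead of updating them, and has been proposed as a proxy for training. We identify a form of training for which this proxy is asymptotically exact. On one side, an arbitrary rule selects $M$ out of $m$ independent Gaussian neurons in $\mathbb R^d$. On the other, $M$ neurons receive noisy updates with weight decay. The updates and their order are arbitrary, but the squared updates of each neuron sum to at most $r^2$. When $\log(Md)=o(\log m)$, we prove that each procedure can reproduce the joint law of the weights produced by the other at
$$r=(1+o(1))\sqrt{2\log m},$$
up to a vanishing total variation error and, in one direction, a vanishing Gaussian blur. The constant is optimal, and no assumption is made on the data, the loss or the activation. For Lipschitz activations, it follows that LASSO and elastic net predictors of controlled $\ell_1$ norm are approximately networks trained in this sense. The training rules we construct need not be gradient methods or computationally efficient.

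## 1 Introduction

The hidden weights of a neural network (NN) adapt to the data, whereas those of an RF model (Rahimi & Recht, 2007) are drawn once and frozen. Freezing makes precise analysis possible (Mei & Montanari, 2022), but it also removes feature learning. Bosch, Panahi, Özcelikkale and Dubhashi (2022), in their analysis of RF regression with general convex regularization, suggested a way around this. An $\ell_1$ penalty discards most neurons and keeps those that suit the data. They proposed to view this selection as a rough proxy for training the hidden layer.

This raises a basic question: which kind of training does selection stand for, and how much of it does a pool of $m$ neurons provide?

For one neuron, the answer is suggested by the fact that the best of $m$ Gaussian samples exceeds the mean by about $\sqrt{2\log m}$. A network is harder, because both procedures act on all neurons jointly. The LASSO sees the entire pool before choosing, and it can exploit rare coincidences among many neurons. Training cannot see its future noise, but each neuron can react to all the others at every step.

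We show that the two procedures nevertheless generate asymptotically the same distributions of networks. The comparison concerns the weights themselves, so it covers training error, generalization error and learned features together.

### 1.1 Main results

- We prove an equivalence between selecting $M$ of $m$ Gaussian neurons and noisy training with a budget $r$ for each neuron (Definitions 3.1 and 3.2).
  - In Theorem 4.1, we reproduce every training rule by selection, to total variation $\delta$, once $\sqrt{2\log m}\ge r+\kappa$. Here $\kappa=\sqrt{2\log(Mr/\delta^2)}$ is assumed to be at most $r$.
  - In Theorem 4.2, our main contribution, we reproduce every selection rule by training, up to total variation $\delta$ and a blur of size $s$. The budget is $\sqrt{2\log m}+O(\sqrt{\log K})$ with $K=Md\log m/(s\delta)$, and the number of steps is polynomial in $K$.
- We apply these theorems to regularized RF regression, including the elastic net. We also extend the first theorem to the pruning of whole neurons in deep networks.
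- We show that the leading constant is optimal in both directions. The equivalence at this rate fails if the noise is removed or if all neurons must be updated simultaneously.

## 2 Related Works

Precise asymptotics for RF regression with width proportional to the dimension were obtained by Mei & Montanari (2022) for the ridge penalty, and by Hu & Lu (2023) and Bosch et al. (2022) for other convex penalties. These works compare the RF model with a Gaussian linear model. We compare it with a network whose hidden layer moves.

Bach (2017) discusses $\ell_1$-penalized random features as an approximation to fully trained networks. Celentano et al. (2021) show that the infinite-width $\ell_1$ problem is NP-hard under randomized reductions. Yehudai & Shamir (2019) give exponential lower bounds for representing one neuron by random features. Malach et al. (2020) prove that pruning individual weights can approximate arbitrary bounded networks, while pruning neurons in a shallow network is only as strong as an RF model; see also Ferre' et al. (2026). These results separate selection from unrestricted training. Ours determine how much training a given width replaces.

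For $M=1$, both directions rest on known ideas. A distribution can be sampled by selecting from a pool whose size is exponential in its relative entropy (Harsha et al., 2010; Chatterjee & Diaconis, 2018). Havasi et al. (2019) use this to compress networks. Conversely, the drift of Föllmer (1985) generates a distribution with expected energy proportional to its relative entropy (Lehec, 2013). Applied to a whole network, these facts give a pool of size exponential in $Mr^2$ in one direction, and a bound only on the total budget in the other. They therefore do not give an equivalence.

Our proof of Theorem 4.1 adapts the likelihood encoder of one-shot information theory (Yassaee et al., 2013). It is close to the planting proof of the spread lemma by Mossel et al. (2022). The proof of Theorem 4.2 borrows rate splitting from multiple-access communication (Rimoldi & Urbanke, 1996), where it is used with a fixed number of users and long blocks. It also borrows the removal of overly likely patterns from Göös et al. (2017) and Alweiss et al. (2021). The new ingredient is a schedule that works for a single sample of an arbitrary joint law and controls every neuron, with overhead logarithmic in their number. We are not aware of an earlier result of this kind.

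## 3 Random Features and Preliminaries

For hidden weights $V=(v_j)$ in $\mathbb R^d$ and output weights $\theta$, define
$$f(z;V,\theta)=\sum_j\theta_j\,\sigma\big(\langle v_j,z\rangle/\sqrt d\big),\qquad J(V,\theta)=\frac1{2n}\sum_{i=1}^n\big(y_i-f(z_i;V,\theta)\big)^2+\sum_j g(\theta_j). \tag{1}$$
Let $\gamma=N(0,I_d)$. The RF model draws a *pool* $W=(w_1,\dots,w_m)$ of independent samples from $\gamma$ and minimizes $J(W,\cdot)$.

The data set is fixed and arbitrary, and every rule below may depend on it. All maps are measurable, and $C$ denotes an absolute constant.

**Definition 3.1.** A *selection rule* inspects the pool and chooses distinct indices $I_1,\dots,I_M$, possibly at random. Its output is $V=(w_{I_1},\dots,w_{I_M})$.

**Definition 3.2.** A *training rule* with step size $\eta\in(0,1]$, length $T$ and *budget* $r$ starts from independent weights $v_1^0,\dots,v_M^0\sim\gamma$. It repeatedly chooses a neuron $j$ and an update $u_{j,t}$, using the history and a private random seed, and sets
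$$v_j^{t}=\sqrt{1-\eta}\,v_j^{t-1}+\sqrt\eta\,(u_{j,t}+\xi_{j,t}). \tag{2}$$
Here $t$ counts the steps of neuron $j$, and $\xi_{j,t}\sim\gamma$ is fresh noise. Each neuron takes exactly $T$ steps, and along every history
$$\sum_{t=1}^T\|u_{j,t}\|^2\le r^2\qquad\text{for every } j. \tag{3}$$
The output is $V=(v_1^T,\dots,v_M^T)$. The rule is *synchronous* if it proceeds in rounds and chooses all updates of round $t$ before seeing any noise of that round.

For example, take $u_{j,t}$ to be $-\sqrt\eta$ times a stochastic gradient clipped to norm $c$. This is noisy gradient descent with weight decay, and its budget is $c\sqrt{\eta T}$.

Put $\alpha_0=(1-\eta)^{T/2}$ and $\alpha_t=\sqrt\eta(1-\eta)^{(T-t)/2}$ for $t\ge1$, so that $\sum_{t=0}^T\alpha_t^2=1$. Unrolling (2) gives
$$V_j=G_j+\Delta_j,\qquad G_j=\alpha_0v_j^0+\sum_{t=1}^T\alpha_t\xi_{j,t},\qquad \Delta_j=\sum_{t=1}^T\alpha_tu_{j,t}. \tag{4}$$
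The $G_j$ are independent with law $\gamma$, and $\|\Delta_j\|\le r$. Thus the budget bounds how far the updates move each neuron, and $r=0$ gives the untrained model.

Either kind of rule may finish by choosing $\theta$ from everything it has seen. A rule that imitates another can draw $\theta$ from its conditional law given the hidden weights. Every total variation bound below therefore extends to the pair $(V,\theta)$.

We call $V$ *$m$-spread* if, for all $A\subseteq[M]$ and all Borel sets $B_j$,
$$\mathbb P(V_j\in B_j\text{ for all }j\in A)\le\prod_{j\in A}m\gamma(B_j). \tag{5}$$
The output of every selection rule is $m$-spread, by a union bound over tuples of distinct indices.

Finally, the *$s$-blur* of $V$ is $V^{(s)}=\sqrt{1-s^2}\,V+s\,\Xi$, where $\Xi\sim\gamma^{\otimes M}$ is independent of everything else.

## 4 Main results

### 4.1 Replacing Training by Selection

**Theorem 4.1.** *Let $\delta\in(0,1/2]$ and $r\ge1$. Put $\kappa=\sqrt{2\log(Mr/\delta^2)}$, and assume $\kappa\le r$ and*
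$$\sqrt{2\log m}\ \ge\ r+\kappa .$$
*Then for every training rule with $M$ neurons and budget $r$, there is a selection rule on a pool of size $m$ whose output is within total variation $\delta$ of the trained weights.*

The required width does not depend on the dimension, the step size or the number of steps. A budget too small to satisfy $\kappa\le r$ can first be enlarged.

#### 4.1.1 Proof sketch

We give each neuron its own part of the pool. We then choose one candidate from each part, with joint probability proportional to the density of the trained weights. This rule would be exact if a trained network had been planted in the pool. The budget bounds the Rényi divergence of every subset of neurons in proportion to its size, which makes the planting undetectable. The proof is in Appendix B.

### 4.2 Replacing Selection by Training

**Theorem 4.2.** *Let $m\ge3$ and $s,\delta\in(0,1/2]$, and put $K=Md\log m/(s\delta)$. Let $V\in(\mathbb R^d)^M$ be $m$-spread, for instance the output of any selection rule. There is a training rule with $M$ neurons, length $T\le K^C$ and budget*
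$$r\le\sqrt{2\log m}+C\sqrt{\log K}$$
*whose output is within total variation $\delta$ of $V^{(s)}$.*

**Remark 4.3.** Suppose that $\log(Md/(s\delta))=o(\log m)$. Both correction terms are then $o(\sqrt{\log m})$. Up to the stated errors and a factor $1+o(1)$ in $\log m$, three classes of laws coincide:

1. the laws produced by selection from $m$ neurons;
2. the laws produced by training with budget $\sqrt{2\log m}$;
3. the $m$-spread laws.

If instead $K$ is polynomial in $m$, as in the proportional regime, Theorem 4.2 gives a budget $O(\sqrt{\log m})$ without the sharp constant.

**Remark 4.4.** The main difficulty is that (3) must hold for every neuron. Selection can enforce a joint constraint whose probability is roughly $(m/M)^{-M}$. If the neurons were trained one after another, the last one might have to meet this constraint alone. Its squared budget would then be about $M$ times too large.

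**Remark 4.5.** Theorem 4.2 concerns what training can reach. Its updates are conditional expectations, and we do not claim that they can be computed efficiently.

#### 4.2.1 Proof sketch

We regard the selected weights as a secret and reveal, step by step, random walks that end near them. The squared updates needed to imitate a walk are controlled by the likelihood ratio of its steps.

We advance one neuron until the information revealed makes some group of untouched neurons almost too expensive to generate. We then pause it and generate such a group, of minimal size, by a recursive call. Minimality prevents errors from accumulating with the depth of the recursion. Since the group was expensive, it absorbs its full share of the joint likelihood ratio. The paused neuron is left with a ratio of at most $mK^{O(1)}$. The proof is in Appendix A.

## 5 Regularized Random Features Examples

The proofs for this section and the next are in Appendix C.

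### 5.1 Elastic net and general regularization

**Corollary 5.1.** *Let $g(0)=0$ and assume the conditions of Theorem 4.1. The pool can be coupled with the trained network $(V,\theta)$ so that*
$$\inf_{\theta'\in\mathbb R^m}J(W,\theta')\le J(V,\theta)$$
*with probability at least $1-\delta$.*

For convex $g$, one convex program thus matches the objective value of any training rule with the given width and budget. In the other direction, the RF predictor is itself close to a trained network, on unseen inputs as well.

**Corollary 5.2.** *Let $\sigma$ be $1$-Lipschitz with $|\sigma(0)|\le1$, and let $P_z$ be an input distribution with $\mathbb E\|z\|^2\le d$. Let $\hat\theta(W)$ be any estimator with $\|\hat\theta\|_1\le B$, where $B\ge1$. For $m\ge3$ and $\delta\in(0,1/2]$, put $K'=Bd\log m/\delta$. There is a training rule with width and length at most $(K')^C$ and budget*
$$r\le\sqrt{2\log m}+C\sqrt{\log K'},$$
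*and a coupling of its output $(V,\theta)$ with the pool, such that*
$$\|f(\cdot;V,\theta)-f(\cdot;W,\hat\theta)\|_{L^2(P_z)}\le\delta$$
*with probability at least $1-\delta$.*

In particular, the root mean squared generalization errors then differ by at most $\delta$, for any square-integrable labels. Consider the elastic net $g(\theta)=\lambda_1\theta^2+\lambda_2|\theta|$ with $\lambda_1\ge0$ and $\lambda_2>0$. Comparison with $\theta=0$ shows that we may take $B=\max\{1,\|y\|^2/(2n\lambda_2)\}$.

### 5.2 Distance from initialization

**Corollary 5.3.** *For $m\ge3$ and $\delta\in(0,1/2]$, the output of any selection rule can be coupled with independent $G_1,\dots,G_M\sim\gamma$ so that, with probability at least $1-\delta$,*
$$\max_j\|V_j-G_j\|\le\sqrt{2\log m}+C\sqrt{\log(Md\log m/\delta)} .$$

The transportation inequality of Talagrand (1996) gives the corresponding bound for the mean squared displacement. Corollary 5.3 controls all neurons at once.

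### 5.3 Pruning neurons in deep networks

Consider a feed-forward architecture with $M$ neurons, outputs included. Let $v_j$ be the vector of incoming weights of neuron $j$. Definition 3.2 applies even if these vectors have different dimensions.

The *$N$-fold expansion* of the architecture replaces every neuron by $N$ copies and leaves the inputs unchanged. It connects all copies of connected units by independent $N(0,1)$ weights. Keeping one copy of each neuron gives a network of the original architecture.

**Corollary 5.4.** *Let $\delta,r,\kappa$ be as in Theorem 4.1, and let $N\ge\exp(r^2/2+r\kappa)$. For every training rule with budget $r$, one can choose one copy of each neuron so that the weights of the resulting subnetwork are within total variation $\delta$ of the trained weights.*

Only whole neurons are removed, no weight is changed, and no layer is added.

## 6 Sharpness

**Proposition 6.1.**

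1. *There is a training rule with budget $r$ such that, as $M\to\infty$, every selection rule within total variation $1/2$ of it has*
$$\sqrt{2\log m}\ge r+\sqrt{2\log M}-o(1).$$
2. *There is a selection rule with $M=1$ such that, as $m\to\infty$, every training rule within total variation $1/2$ of its $s$-blur has*
$$r\ge\sqrt{2(1-s^2)\log m}-O(1).$$
3. *Let $m\to\infty$, $\log m=o(d)$ and $s\to0$. There is a selection rule with $M=2$ such that synchronous rules within total variation $o(1)$ of its $s$-blur have*
$$r^2\ge(9/4-o(1))\log m.$$
4. *Let $r\to\infty$ and $k=\lfloor r^2/2\rfloor\le d$. There is a noiseless update of one neuron, of length at most $r$ with probability tending to one, such that every selection rule within total variation $1/2$ of its $s$-blur has*
$$\log m\ge k\log(1/(4s))-O(1).$$

Parts 1 and 2 show that the exchange rate is optimal. Part 1 also matches the second term of Theorem 4.1 to leading order when $\log(r/\delta)=o(\log M)$. Parts 3 and 4 show that the equivalence needs both the freedom to order the updates and the noise.

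## 7 Conclusions

At superpolynomial width, selecting from $m$ Gaussian neurons has the same power as noisy training with a budget of $\sqrt{2\log m}$ for each neuron, up to small total variation and blur. This gives the proxy proposed by Bosch et al. (2022) a precise meaning on every data set. It remains open for which data distributions the updates that imitate the LASSO can be computed efficiently.

## A Proof of Theorem 4.2

Since $K\ge4$, at the cost of changing $C$ we may enlarge $K$ to an integer exceeding a large absolute constant. Each of $M$, $d$, $\log m$, $1/s$ and $1/\delta$ is at most $K$. It therefore suffices to obtain a total variation error $O(K^{-2})$. Gaussian concentration gives
$$\gamma(\|x\|>K-1)\le e^{-K^2/4}. \tag{6}$$

Set
$$T=K^{22},\qquad H=K^{26},\qquad \varepsilon^2=1-\sqrt{1-s^2},$$
and choose $\eta$ so that $\alpha_0=\varepsilon$. Then $\varepsilon^{-2}\le2K^2$ and $\eta\le\log(\varepsilon^{-2})/T\le2K^2/T$.

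### A.1 An ideal experiment

Partition the ball of radius $K$ into finitely many cells of positive measure and diameter at most $K^{-4}$. By (5) and (6), all $V_j$ lie in this ball except with probability $O(K^{-2})$. Condition on that event, and let $a_j$ be the cell containing $V_j$.

A *pattern* is a set of pairs $(j,a)$, where the indices $j\in[M]$ are distinct and each $a$ is a cell. The *secret* is the random pattern $S=\{(j,a_j):j\in[M]\}$. The conditioning at most doubles probabilities, so (5) gives
$$\mathbb P(A\subseteq S)\le q(A),\qquad q(A):=\prod_{(j,a)\in A}2m\gamma(a). \tag{7}$$

Next let $\zeta_0,\dots,\zeta_T$ be independent with law $\gamma$, and put $\omega=\sum_{t=0}^T\alpha_t\zeta_t\sim\gamma$. For a cell $a$, let $Q_a$ be the law of $(\omega,\zeta_1,\dots,\zeta_T)$ given $\omega\in a$. Under $Q_a$, the *path* $\zeta=(\zeta_1,\dots,\zeta_T)$ has density $h_a(\zeta)/\gamma(a)$ with respect to $\gamma^{\otimes T}$, where
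$$h_a(\zeta)=\mathbb P(\omega\in a\mid\zeta)>0,\qquad\sum_ah_a(\zeta)\le1. \tag{8}$$
Write $L_a$ for the corresponding density of an initial segment of the path, with $L_a=1$ for the empty segment.

In the *ideal experiment*, we draw $S$ and then independently draw $(\omega_j,\zeta_j)\sim Q_{a_j}$ for each $j$. With independent $v_j^0\sim\gamma$, its output is
$$\widetilde V_j=\alpha_0v_j^0+\sum_{t=1}^T\alpha_t\zeta_{j,t}. \tag{9}$$
Given $(\omega_j)$, these vectors are independent Gaussians. Their means are $(1-\varepsilon^2)\omega_j=\sqrt{1-s^2}\,\omega_j$, and their covariance is $\varepsilon^2(2-\varepsilon^2)I=s^2I$. Since $\omega_j$ and $V_j$ lie in the same cell,
$$d_{TV}(\widetilde V,V^{(s)})\le\sqrt M K^{-4}/s+O(K^{-2})=O(K^{-2}). \tag{10}$$

### A.2 Transcripts

We disclose the ideal experiment gradually. Each disclosure is of one of two types:

- an *answer* is the value of a function of $S$;
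- a *step* is the next undisclosed entry of one path.

The function or path is determined by the preceding disclosures, which we call the *transcript*. By Bayes' formula,
$$\mathbb P(S=S'\mid\text{transcript})\ \propto\ \mathbb P(S=S')\,\mathbf 1\{S'\text{ agrees with all answers}\}\prod_jL_{a_j(S')}(\text{disclosed part of }\zeta_j). \tag{11}$$

**Lemma A.1.** *Put $\beta=6K^{-7}$. At any step, let $F$ be the conditional law of the entry $\zeta_{j,t}$ about to be disclosed, and let $u$ be its mean. Call the step regular if $\|\zeta_{j,t}-u\|\le K$. Then:*

1. *$\mathrm{KL}(F\,\|\,N(u,I))\le2d\beta^4$.*
2. *The step is irregular with conditional probability at most $e^{-K^2/4}$.*
3. *A regular step at most doubles the conditional probability of every event concerning $S$.*

*Proof.* Let
$$b=\sum_{1\le t'<t}\alpha_{t'}\zeta_{j,t'},\qquad \tau^2=\alpha_0^2+\sum_{t'\ge t}\alpha_{t'}^2,\qquad c=\alpha_t/\tau .$$
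Given the transcript, $S$ and $\omega_j$, the entry has law $N(\mu(\omega_j),(1-c^2)I)$, where $\mu(\omega)=\alpha_t(\omega-b)/\tau^2$. Thus $F$ is a mixture of these laws.

We have $\tau^2\ge\varepsilon^2$, so $c^2\le\eta/\varepsilon^2\le\beta^2$. For $\omega,\omega'$ in the ball,
$$\|\mu(\omega)-\mu(\omega')\|\le2K\sqrt\eta/\varepsilon^2\le\beta .$$
Hence $\nu=\mu(\omega_j)-u$ has conditional mean zero and norm at most $\beta$. Part 2 now follows from (6).

Let $\nu'$ be a conditionally independent copy of $\nu$. A Gaussian integral gives
$$1+\chi^2(F\,\|\,N(u,I))=(1-c^4)^{-d/2}\,\mathbb E\exp\frac{2\langle\nu,\nu'\rangle-c^2(\|\nu\|^2+\|\nu'\|^2)}{2(1-c^4)} .$$
The variable $\langle\nu,\nu'\rangle$ has mean zero and absolute value at most $\beta^2$. Drop the negative term, apply Hoeffding's lemma, and use $\mathrm{KL}\le\log(1+\chi^2)$. This proves part 1.

At a regular entry, the logarithms of the densities of any two mixture components differ by at most $\beta(K+\beta)/(1-c^2)\le\log2$. Bayes' formula gives part 3. ∎

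### A.3 Extracting overly likely patterns

**Lemma A.2.** *For any random pattern $Y$, there is a function $Y\mapsto Y^\circ\subseteq Y$ such that, for every nonempty pattern $A$,*
$$\mathbb P(Y^\circ=A)=0\quad\text{or}\quad\mathbb P(Y^\circ=A)>Hq(A), \tag{12}$$
$$\mathbb P(A\subsetneq Y^\circ)+\mathbb P(A\subseteq Y,\ Y^\circ=\emptyset)\le Hq(A). \tag{13}$$

*Proof.* List the nonempty patterns in a fixed order of nondecreasing size. Let $\mathcal U$ be the set of values of $Y$ for which $Y^\circ$ is not yet defined. Initially $\mathcal U$ contains every value.

At the turn of $A$, check whether $\mathbb P(Y\in\mathcal U,\ A\subseteq Y)>Hq(A)$. If so, assign $Y^\circ=A$ to all values in $\mathcal U$ that contain $A$, and remove them from $\mathcal U$. At the end, assign $Y^\circ=\emptyset$ to the remaining values. This gives (12).

After the turn of $A$, we have $\mathbb P(Y\in\mathcal U,\ A\subseteq Y)\le Hq(A)$. The two events in (13) are disjoint. Both are contained in this event, because proper supersets of $A$ come later in the list. ∎

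### A.4 The schedule

We define a recursive procedure $\mathsf{Run}(X,j)$. Its argument $X\subseteq S$ is a function of the secret, specified by the transcript so far. The value of $X$ need not have been disclosed. No neuron in $X$ has taken a step, and the transcript shows that the index $j$ occurs in $X$. We call $j$ the *pivot*.

> **Procedure $\mathsf{Run}(X,j)$.** Let $Y$ be $X$ without the pair of index $j$.
>
> For $t=0,1,\dots,T$, do (a) and then (b).
>
> **(a)** If $t\ge1$, disclose $\zeta_{j,t}$.
>
> **(b)** Apply Lemma A.2 to the current conditional law of $Y$. *Query* the smallest index in $Y^\circ$, with answer "none" if $Y^\circ=\emptyset$. If the answer is "none", this round ends. If it is an index $i$, execute $\mathsf{Run}(Y^\circ,i)$, then disclose $Y^\circ$, replace $Y$ by $Y\setminus Y^\circ$, and repeat (b).
>
> After the last round, do (c).
>
> **(c)** *Query* the smallest index in $Y$, with answer "none" if $Y=\emptyset$. If the answer is an index $i$, execute $\mathsf{Run}(Y,i)$.

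The schedule is $\mathsf{Run}(S,1)$. The subcalls of a call receive disjoint patterns that omit its pivot and cover the rest of $X$. Hence the schedule terminates, and each neuron is the pivot of exactly one call. All choices are measurable, since they use finitely many comparisons of the probabilities (11).

We will use the following consequence of (11).

**(∗)** *Suppose a subcall in (b) has returned and $Y^\circ=A$ has been disclosed. Then the conditional law of $S$ is its law before the query, conditioned only on $Y^\circ=A$.*

Indeed, every answer within the subcall is a function of $Y^\circ$, and every step belongs to a neuron in $Y^\circ$. The factors they contribute to (11) are therefore constant on the event $Y^\circ=A$.

Let $f_{j,t}$ be the density, with respect to $\gamma$, of the conditional law of $\zeta_{j,t}$ just before it is disclosed.

**Lemma A.3.** *With probability $1-O(K^{-2})$ in the ideal experiment,*
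$$\prod_{t=1}^Tf_{j,t}(\zeta_{j,t})\le2mH^5\qquad\text{for every }j. \tag{14}$$

*Proof.* **Step 1: a good event.** If a call makes $k$ subcalls in (b), these divide its own "none" answers in (b) into $k+1$ possibly empty *blocks*. Let $\mathcal G$ be the event that:

1. every step is regular;
2. the answer to every query had conditional probability at least $1/H$;
3. in every block, the product of the conditional probabilities of the answers is at least $1/H$.

By Lemma A.1, condition 1 fails with probability at most $MTe^{-K^2/4}$.

There are at most $M(T+3)$ queries, each with at most $M+1$ possible answers. So condition 2 fails with probability at most $M(T+3)(M+1)/H$.

There are at most $2M$ blocks, and each begins at a stopping time. From that time on, multiply the factors $\mathbf 1\{\text{none}\}/\mathbb P(\text{none}\mid\text{transcript})$ over the queries until the block ends, reading $0/0$ as $0$. The product is a nonnegative supermartingale started at $1$, so it exceeds $H$ with probability at most $1/H$. Thus condition 3 fails with probability at most $2M/H$.

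Altogether, $\mathbb P(\mathcal G)=1-O(K^{-2})$. We now work on $\mathcal G$.

**Step 2: an invariant.** Say that a random pattern has *excess at most $D$* if, given the current transcript, it contains each nonempty pattern $A$ with probability at most $Dq(A)$. We claim that in every call:

- $X$ has excess at most $H^4$ when the call begins;
- $Y$ has excess at most $H^3$ before each query in (b).

We argue by induction on time. The first call begins with both excesses at most $1$, by (7). Consider a query in (b) before which $Y$ has excess at most $H^3$.

Suppose the answer is an index $i$. Conditioning on it multiplies probabilities by at most $H$, so $Y^\circ\subseteq Y$ has excess at most $H^4$. A subpattern of $Y^\circ$ that omits the index $i$ is a proper subset of $Y^\circ$. By (13), $Y^\circ$ without its pivot therefore has excess at most $H^2$. So the subcall begins with both bounds satisfied.

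When the subcall has returned and $Y^\circ=A$ is disclosed, (∗) and (12) give, for every nonempty pattern $B$ with indices disjoint from those of $A$,
$$\mathbb P(B\subseteq Y\setminus A\mid Y^\circ=A)\le\frac{\mathbb P(A\cup B\subseteq Y)}{\mathbb P(Y^\circ=A)}\le\frac{H^3q(A)q(B)}{Hq(A)}=H^2q(B).$$
Here $\mathbb P$ is the conditional law before the query. All other $B$ have probability zero. So the bound holds at the next query.

Suppose instead that the answer is "none". By (13) and condition 2, $Y$ now has excess at most $H^2$. If a step comes next, Lemma A.1 leaves the excess at most $2H^2\le H^3$. If the query in (c) comes next, it leaves the excess at most $H^3$, so any resulting subcall begins with both bounds satisfied. This proves the claim.

**Step 3: the cost of the pivot.** Fix the call $\mathsf{Run}(X,j)$, and let $\pi$ be the conditional law of $S$ when it begins. During its rounds, consider
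$$Z=\sum_{S'}\pi(S')\,\mathbf 1\{S'\text{ agrees with this call's values of }Y^\circ\text{ so far}\}\;L_{a_j(S')}(\text{disclosed part of }\zeta_j).$$
The values of $Y^\circ$ here include the empty ones.

Initially $Z=1$. By (11) and (∗), outside the subcalls the summands divided by $Z$ form the current conditional law of $S$. Consequently, a step of $j$ multiplies $Z$ by $f_{j,t}(\zeta_{j,t})$, and a value of $Y^\circ$ multiplies $Z$ by its conditional probability.

Let $A_1,\dots,A_k$ be the nonempty values of $Y^\circ$ in this call, and let $A$ be their union. By (12) and condition 3, at the end of the last round
$$Z\ \ge\ H^{-(k+1)}\prod_{i=1}^kHq(A_i)\ \prod_tf_{j,t}(\zeta_{j,t})\ =\ \frac{q(A)}H\prod_tf_{j,t}(\zeta_{j,t}).$$

On the other hand, agreement with these values forces $A\subseteq X$. Step 2 and (8) give
$$Z\ \le\ \sum_a\pi\big(A\cup\{(j,a)\}\subseteq X\big)\frac{h_a(\zeta_j)}{\gamma(a)}\ \le\ 2mH^4q(A)\sum_ah_a(\zeta_j)\ \le\ 2mH^4q(A).$$
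Combining the two bounds proves (14). ∎

### A.5 The training rule

We first define a rule without a budget. It builds a transcript according to the schedule, without drawing a secret.

- It samples each answer from its conditional law, computed from (11), using the private seed.
- At a step, it takes $u_{j,t}$ to be the mean of the conditional law $F$ in Lemma A.1, performs (2), and records $\zeta_{j,t}=u_{j,t}+\xi_{j,t}$.

The conditional laws are always defined because $L_a>0$. The transcript is independent of the initial weights, and the output is again given by (9).

Let $P$ and $P'$ be the laws of the transcript in the ideal experiment and under this rule. Their transition kernels differ only at the $MT$ steps. By the chain rule and Lemma A.1,
$$\mathrm{KL}(P\|P')\le2MTd\beta^4=O(K^{-4}).$$
Pinsker's inequality gives
$$d_{TV}(P,P')=O(K^{-2}). \tag{15}$$

It remains to bound $E_j=\sum_t\|u_{j,t}\|^2$. Put
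$$\varphi_{j,t}=\exp\big(\langle u_{j,t},\zeta_{j,t}\rangle-\|u_{j,t}\|^2/2\big).$$
Under $P$, the product $\prod_t\varphi_{j,t}/f_{j,t}(\zeta_{j,t})$ has mean one. It is therefore at most $H$ for all $j$, except with probability $M/H$. With Lemma A.3, this gives
$$\prod_t\varphi_{j,t}\le2mH^6\qquad\text{for every }j \tag{16}$$
with $P$-probability $1-O(K^{-2})$. By (15), the same holds under $P'$.

Under $P'$, the logarithm of the left side of (16) is $E_j/2+N_j$, where $N_j=\sum_t\langle u_{j,t},\xi_{j,t}\rangle$. Set
$$x=\sqrt{\log(2mH^6)},\qquad h=\sqrt{\log H}\le x,\qquad\lambda=\frac h{x+h}.$$
The variable $\exp(-\lambda N_j-\lambda^2E_j/2)$ has mean one. So, except with probability $M/H$, we have $N_j\ge-\lambda E_j/2-h^2/\lambda$ for all $j$. Combining this with (16),
$$\frac{E_j}2\le\frac{x^2+h^2/\lambda}{1-\lambda}=\frac{(x^2+xh+h^2)(x+h)}x\le(x+2h)^2 .$$

Take $r=\sqrt2\,(x+2h)\le\sqrt{2\log m}+C\sqrt{\log K}$. If an update would violate (3), we abandon the schedule and complete all remaining steps with zero updates. The resulting rule has budget $r$, and it differs from the first rule with probability $O(K^{-2})$. Together with (10) and (15), this proves Theorem 4.2. ∎

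## B Proof of Theorem 4.1

The following lemma is a form of adaptive composition for Gaussian mechanisms (compare Feldman & Zrnic, 2021).

**Lemma B.1.** *Let $V$ be the output of a training rule with budget $r$. For every $A\subseteq[M]$, the vector $V_A$ has a density $\rho_A$ with respect to $\gamma^{\otimes A}$, and for $\lambda>0$,*
$$\mathbb E\,\rho_A(V_A)^\lambda\le\exp\big(\lambda(1+\lambda)|A|r^2/2\big).$$

*Proof.* Condition on the seed, the initial weights and the noise of the neurons outside $A$. The run is then determined by the inputs $\zeta=u+\xi$ of the neurons in $A$. List these inputs in the order in which they occur. The neuron and the update $u_k$ of the $k$th input are functions of the earlier inputs. So the list has density
$$\Lambda=\exp\sum_k\big(\langle u_k,\zeta_k\rangle-\|u_k\|^2/2\big)$$
with respect to the reference law under which the $\zeta_k$ are independent with law $\gamma$.

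With $p=1+\lambda$, we have
$$\Lambda^p=\exp\Big(\sum_k\big(p\langle u_k,\zeta_k\rangle-p^2\|u_k\|^2/2\big)\Big)\exp\Big(\frac{p(p-1)}2\sum_k\|u_k\|^2\Big).$$
The first factor has reference mean one. By (3), the second is at most $\exp(\lambda(1+\lambda)|A|r^2/2)$.

Now remove the conditioning. Under the reference law, each neuron in $A$ receives $T$ fresh Gaussian inputs, whatever the order, so $V_A\sim\gamma^{\otimes A}$. Hence $\rho_A(V_A)=\mathbb E_{\rm ref}[\Lambda\mid V_A]$. Jensen's inequality gives $\mathbb E\rho_A^\lambda=\mathbb E_{\rm ref}\,\rho_A^p\le\mathbb E_{\rm ref}\,\Lambda^p$. ∎

*Proof of Theorem 4.1.* Let $N=\lfloor m/M\rfloor$. Since $e^{\kappa^2/2}\ge2M$, we have $N\ge m/(2M)\ge\exp(r^2/2+r\kappa)$. Arrange $MN$ of the pool vectors as $w_{j,i}$, with $j\in[M]$ and $i\in[N]$. With $\rho=\rho_{[M]}$, define
$$Z=N^{-M}\sum_{i\in[N]^M}\rho(w_{1,i_1},\dots,w_{M,i_M}).$$
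Our selection rule chooses a tuple $i$ with probability proportional to its term in this sum. If $Z=0$, it chooses arbitrarily.

Consider a *planted* pool: choose a uniform tuple, place a copy of the trained weights $V$ there, and fill the other positions independently from $\gamma$. The planted pool has density $Z$ with respect to the true pool. Moreover, the conditional law of the planted tuple given the pool is exactly our selection rule.

On a planted pool, the rule therefore outputs the law of $V$. On the true pool, its total variation error is at most the distance between the two pools. By Pinsker's inequality, this is at most $\sqrt{\mathbb E_{\rm pl}[\log Z]/2}$.

There are $(N-1)^{M-|A|}$ tuples that agree with the planted tuple exactly on $A$. Hence, with $\rho_\emptyset=1$,
$$\mathbb E_{\rm pl}[Z\mid V]\le\sum_{A\subseteq[M]}N^{-|A|}\rho_A(V_A). \tag{17}$$

Take $\lambda=\kappa/r\le1$. The function $x\mapsto x^\lambda$ is concave and subadditive. So (17) and Lemma B.1 give
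$$\mathbb E_{\rm pl}Z^\lambda\le\sum_AN^{-\lambda|A|}\,\mathbb E\rho_A(V_A)^\lambda\le\Big(1+N^{-\lambda}e^{\lambda(1+\lambda)r^2/2}\Big)^M\le\big(1+e^{-\kappa^2/2}\big)^M .$$
Finally,
$$\mathbb E_{\rm pl}\log Z\le\frac1\lambda\log\mathbb E_{\rm pl}Z^\lambda\le\frac{Mr}\kappa e^{-\kappa^2/2}=\frac{\delta^2}\kappa\le\delta^2,$$
which proves the theorem. ∎

## C Example cases

### C.1 Proofs of the corollaries

*Corollary 5.1.* Couple the trained network with the selected one so that they coincide, output weights included, with probability at least $1-\delta$. Give every unselected neuron the coefficient zero. ∎

*Corollary 5.2.* Let $R=\sqrt d+\sqrt{2\log(4m/\delta)}$. With probability at least $1-\delta/4$, every pool vector has norm at most $R$. In $L^2(P_z)$, the feature with weight $w$ has norm at most $1+\|w\|$ and is $1$-Lipschitz in $w$.

We sparsify by Maurey's sampling argument. Draw $M_0=\lceil16B^2(1+R)^2/\delta^3\rceil$ independent indices with probabilities $|\hat\theta_j|/\|\hat\theta\|_1$. Give each the coefficient $\operatorname{sign}(\hat\theta_j)\|\hat\theta\|_1/M_0$. If $\hat\theta=0$, use zero coefficients.

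On the event above, the expected squared $L^2(P_z)$ error is at most $B^2(1+R)^2/M_0$. So the error exceeds $\delta/2$ with probability at most $\delta/4$. Merge repeated indices and pad with zero coefficients. This gives a selection rule of size $M=\min(M_0,m)$ with $\|\theta\|_1\le B$.

On the same event, an $s$-blur changes the predictor by at most $\sum_j|\theta_j|\,s(R+\|\Xi_j\|)$, whose mean is at most $2BsR$. For $s=\delta^2/(16BR)$, the change exceeds $\delta/2$ with probability at most $\delta/4$.

Apply Theorem 4.2 with this $s$ and with error $\delta/4$. Both $M$ and $1/s$ are polynomially bounded in $K'$, which gives the stated width, length and budget. ∎

*Corollary 5.3.* Take $R$ as above and $s=1/(2R)$. With probability at least $1-\delta/2$, all $V_j$ and $\Xi_j$ have norm at most $R$, and then $\|V_j^{(s)}-V_j\|\le1$ for every $j$. Apply Theorem 4.2 with error $\delta/2$ and use (4). ∎

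*Corollary 5.4.* Repeat the proof in Appendix B, evaluating $\rho$ at the weights of the subnetwork defined by each tuple of copies. Lemma B.1 does not use the dimensions of the neurons.

A tuple that agrees with the planted tuple exactly on $A$ shares with it a set of connections depending only on $A$. All of these enter neurons in $A$, and its other weights are independent Gaussians. Thus (17) holds with $\rho_A$ replaced by the marginal density of the shared weights. By Jensen's inequality, this marginal also satisfies the bound of Lemma B.1. The rest of the proof is unchanged. ∎

### C.2 Proof of Proposition 6.1

Write $\ell=\sqrt{2\log m}$. We use that the maximum of $k$ independent standard Gaussians is $\sqrt{2\log k}+o_P(1)$.

*Part 1.* Take $\eta=T=1$ and $u_{j,1}=re_1$. The largest first coordinate among the trained neurons is $r+\sqrt{2\log M}+o_P(1)$. The largest in the pool is $\ell+o_P(1)$.

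*Part 2.* Select the neuron with the largest first coordinate. After blurring, that coordinate is $\sqrt{1-s^2}\,\ell+O_P(1)$. By (4), training gives at most $r+O_P(1)$.

*Part 3.* Let a prime denote the last $d-1$ coordinates. Choose $V_1$ from the first half of the pool to maximize the first coordinate. Choose $V_2$ from the second half to maximize $\langle V_1',V_2'\rangle$. Then
$$\frac{\langle V_1,e_1\rangle}\ell\to1,\qquad\frac{\langle V_1',V_2'\rangle}{\ell\sqrt d}\to1$$
in probability, and the same holds after blurring.

Suppose synchronous rules reproduce these limits, with $r/\ell\to x<\infty$ along a subsequence. By (4) and $\ell=o(\sqrt d)$, both ratios are bounded in $L^2$ under these rules. Their means therefore also tend to $1$. Put
$$a^2=\mathbb E\sum_t\langle u_{1,t},e_1\rangle^2,\qquad b^2=\mathbb E\sum_t\|u'_{1,t}\|^2 .$$
Then $a^2+b^2\le r^2$ and $\mathbb E\langle V_1,e_1\rangle\le a$.

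An update in round $t$ is independent of the noise in rounds $t$ and later. Hence the Cauchy–Schwarz inequality gives
$$\mathbb E\langle G_1',\Delta_2'\rangle\le r\Big(d\sum_{t=1}^T\alpha_t^2\sum_{t'=0}^{t-1}\alpha_{t'}^2\Big)^{1/2}\le r\sqrt{d/2}.$$
Similarly, $\mathbb E\langle\Delta_1',G_2'\rangle\le b\sqrt{d/2}$. So $\mathbb E\langle V_1',V_2'\rangle\le(r+b)\sqrt{d/2}+r^2$.

Passing to the limit yields $x\ge1$ and $x+\sqrt{x^2-1}\ge\sqrt2$. Thus $x^2\ge9/8$, which is the claim.

*Part 4.* Set the first $k$ coordinates of a Gaussian neuron to zero. This moves it by $(1+o_P(1))\,r/\sqrt2$. After blurring, those coordinates have norm at most $2s\sqrt k$ with probability tending to one.

For $s<1/4$, the Chernoff bound for a $\chi^2$ variable shows that the pool contains such a vector with probability at most $m(4es^2)^{k/2}\le m(4s)^k$. This probability must be at least $1/2-o(1)$, which gives the claim. For $s\ge1/4$ there is nothing to prove. ∎
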